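\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,bm}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\bla}{\bm{\lambda}}
\newcommand{\bs}{\hat{\bm{\sigma}}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\iu}{\mathrm{i}}

\begin{document}

\title{Fixed-Step Robust Wardrop Equilibrium Seeking:\\ A Counterexample, and a Short Convergence Proof for a Corrected Algorithm}
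\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the main theorem of Peng, Chen, Belgioioso and Johansson, which asserts that their distributed primal-dual algorithm, run with a suitable constant step-size, converges to a robust generalized Wardrop equilibrium (RGWE) of an uncertain aggregative congestion game. We show that the theorem is false as stated: in a scalar quadratic game that meets all its hypotheses, and from one fixed initial point, the strategies fail to converge to the RGWE for every constant step-size. We then prove the same conclusion, under the same hypotheses and with an explicit step-size range, for a corrected algorithm with extrapolated multiplier updates, a proximal strategy update and lazy averaging. Extrapolation alone suffices if the local gradients are Lipschitz and the weight matrix has no eigenvalue $-1$. The proof adds two elementary inequalities, and uses neither singular perturbations nor an invariance principle. Under the same eigenvalue condition, we also show that the strategies of the original algorithm converge if the step-sizes are square-summable but not summable.
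\end{abstract}

\section{Introduction}

In an aggregative congestion game, each player pays a private cost and a unit price that is set by the average strategy. At a Wardrop equilibrium, no player can do better while regarding that price as fixed~\cite{paccagnan}. If the players also share a resource constraint whose coefficients are only known to lie in polyhedra, one is led to the robust generalized Wardrop equilibrium (RGWE). The charging of electric vehicles (EVs) under an uncertain grid constraint is a typical example.

Linear programming duality turns such a constraint into finitely many deterministic ones, at the price of auxiliary decision variables~\cite{bertsimas,fochesato}. Peng, Chen, Belgioioso and Johansson~\cite{peng} apply to the resulting game a projected primal-dual iteration, together with aggregate tracking as in~\cite{koshal}. Their main result \cite[Th.~2]{peng} asserts convergence to an RGWE for some constant step-size, by a six-step argument based on singular perturbations and LaSalle's principle. Our aim is a simpler proof. The statement turns out to be false, so this aim cannot be met literally. We meet it after changing the iteration, while keeping the hypotheses and the conclusion.

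Two lines of earlier work are closest. The first uses the extrapolation step of Chambolle and Pock~\cite{cp}, which He and Yuan~\cite{heyuan} interpreted as a proximal step in a symmetric metric, and which Yi and Pavel~\cite{yi} brought to distributed equilibrium seeking. Gadjov and Pavel~\cite{gadjov} combined it with aggregate tracking, and Bianchi, Belgioioso and Grammatico~\cite{bianchi} with proximal best responses. Our corrected algorithm is assembled from these known devices. In particular, its multiplier update is that of~\cite{yi,gadjov}. The analyses in~\cite{gadjov,bianchi} put a consensus term into the strategy update, and weight it so that an extended operator has a restricted monotonicity property. They assume a Lipschitz pseudo-gradient that is strongly monotone in all decision variables. Neither property is available here.

The second line concerns iterations without extrapolation. These are well known to diverge on bilinear problems; see, e.g.,~\cite{zhangyu}. On the other hand, Li, Pavel, Antsaklis and Lin~\cite{li} recently proved fixed-step convergence for strongly monotone Lipschitz games with affine coupling constraints and no local constraint sets. The setting of~\cite{peng} has local constraints and cost-free auxiliary variables, and our counterexample uses them to bring back the bilinear instability.

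Our contributions, all in the setting of~\cite{peng} (Assumption~\ref{asp} below), are the following.
\begin{enumerate}
\item We give one game and one initial point for which the algorithm of~\cite{peng} fails for every constant step-size (Theorem~\ref{thm:counter}).
\item We prove that a corrected algorithm converges from every initial point, for every constant step-size below an explicit threshold (Theorem~\ref{thm:main}). The simplification is to treat the tracking error as a perturbation that the squared increments of the iteration absorb. No time-scale separation, extended operator or consensus gain is needed, and no convergence theorem for splitting methods is invoked.
\item We show that the original updates yield convergent strategies with step-sizes that are square-summable but not summable, if the weight matrix has no eigenvalue $-1$ (Theorem~\ref{thm:dim}).
\end{enumerate}

Sections~\ref{sec:prel} and~\ref{sec:form} fix the tools and the model. Section~\ref{sec:main} states the results, Section~\ref{sec:ev} evaluates the step-size threshold for EV charging, and Section~\ref{sec:concl} concludes. The proofs are in the Appendix.

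\section{Preliminaries}\label{sec:prel}

\subsection{Notations}
We write $\col(\cdot)$ for stacking, $\one$ for the all-ones vector in $\R^N$, $\otimes$ for the Kronecker product, and $\iu$ for the imaginary unit. The Euclidean norm and the induced matrix norm are both $\|\cdot\|$. For a symmetric $H\succ0$, let $\|z\|_H^2=z^\top Hz$.

\subsection{Convex Analysis}
For a nonempty closed convex set $S$, let $\Pi_S$ be the projection and $\cN_S$ the normal cone. For $u\in S$,
\begin{equation}\label{eq:proj}
u=\Pi_S(v)\iff (u-v)^\top(u'-u)\ge0\quad\forall u'\in S.
\end{equation}
A point $u\in S$ solves $\mathrm{VI}(S,F)$ if $F(u)^\top(u'-u)\ge0$ for all $u'\in S$, that is, if $-F(u)\in\cN_S(u)$. We use three textbook facts, and only in the proof of Proposition~\ref{prop:kkt}.
\begin{enumerate}
\item[F1)] If $S$ is also compact and $F$ is continuous, then $\mathrm{VI}(S,F)$ has a solution \cite[Cor.~2.2.5]{fp}.
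\item[F2)] If a polyhedron $S_2$ meets the interior of a convex set $S_1$, then $\cN_{S_1\cap S_2}=\cN_{S_1}+\cN_{S_2}$ \cite[Cor.~23.8.1]{rock}. By Farkas' lemma, $\cN_{S_2}$ is generated by the normals of the active constraints.
\item[F3)] If $\{\rho\mid D\rho\le d\}\ne\emptyset$, then by linear programming duality
\[
\sup_{D\rho\le d}\rho^\top x=\inf\{d^\top\gamma\mid\gamma\ge0,\ D^\top\gamma=x\},
\]
and the infimum is attained when it is finite.
\end{enumerate}

\subsection{Graph Theory}
Let $W$ be the symmetric, doubly stochastic weight matrix of a connected undirected graph, and let $L=I-W$. The eigenvalues of $W$ lie in $[-1,1]$, and $1$ is simple. Hence $0\preceq L\preceq2I$, the kernel of $L$ is spanned by $\one$, and its range is $\one^\perp$. Put
\begin{equation}\label{eq:gap}
\widetilde W=\tfrac12(I+W),\qquad g=1-\bigl\|\widetilde W-\tfrac1N\one\one^\top\bigr\|.
\end{equation}
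Then $0<g\le1$. This remains true with $\widetilde W=W$ if $-1$ is not an eigenvalue of $W$.

\section{Problem Formulation}\label{sec:form}

The model is that of~\cite{peng}. Player $i\in\{1,\dots,N\}$ chooses $x_i\in\cX_i\subseteq\R^n$ and has the continuously differentiable cost
\[
J_i(x_i,\sigma(\bx))=p_i(x_i)+q(\sigma(\bx))^\top x_i,
\]
where $\bx=\col(x_i)\in\cX=\prod_i\cX_i$ and $\sigma(\bx)=\frac1N\sum_jx_j$. The uncertainty sets are nonempty polyhedra $P_i=\{\rho_i\mid D_i\rho_i\le d_i\}$, where $D_i\in\R^{m\times n}$ has unit rows. The robustly feasible set is
\[
\cC=\Bigl\{\bx\in\cX\Bigm|\sum_i\rho_i^\top x_i\le b\ \ \forall(\rho_i)\in\prod_iP_i\Bigr\}.
\]

\begin{definition}[RGWE]
A point $\bx\in\cC$ is an RGWE if $J_i(x_i,\sigma(\bx))\le J_i(x_i',\sigma(\bx))$ for every $i$ and every $x_i'$ with $(x_i',\bx_{-i})\in\cC$.
\end{definition}

The hypotheses are those of \cite[Assumption~1]{peng}.

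\begin{assumption}\label{asp}
\begin{enumerate}
\item Each $\cX_i$ is nonempty, convex and compact.
\item Each $p_i$ is $\alpha$-strongly convex on $\cX_i$. The map $q$ is $\beta$-strongly monotone and $L_q$-Lipschitz on $\R^n$.
\item The set $\cC$ has an interior point.
\item The communication graph is undirected and connected, with doubly stochastic weight matrix $W$.
\end{enumerate}
\end{assumption}

Note that $\nabla p_i$ need not be Lipschitz, and that $W$ may have the eigenvalue $-1$. Let $F(\bx)=\col(\nabla p_i(x_i)+q(\sigma(\bx)))$. Then
\begin{equation}\label{eq:strong}
(F(\bx)-F(\bx'))^\top(\bx-\bx')\ge\alpha\|\bx-\bx'\|^2
\end{equation}
on $\cX$, because the terms involving $q$ sum to $N(q(\sigma)-q(\sigma'))^\top(\sigma-\sigma')\ge0$, where $\sigma=\sigma(\bx)$ and $\sigma'=\sigma(\bx')$.

\section{Main Results}\label{sec:main}

We first write the equilibrium conditions as one variational inequality. We then treat the original algorithm and its correction, and finally compare Wardrop and Nash equilibria.

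\subsection{Augmented Reformulation}
As in~\cite{peng}, let $y_i=\col(x_i,\gamma_i)$ and $\by=\col(y_i)\in\cY=\prod_i(\cX_i\times\R^m_+)$, and put
\[
A_i=\begin{bmatrix}0\\ d_i\end{bmatrix},\qquad B_i=\begin{bmatrix}-I_n\\ D_i\end{bmatrix}.
\]
Let $\bA=\operatorname{diag}(A_i)$ and $\bB=\operatorname{diag}(B_i)$, and fix $\bb\in\R^N$ with $\one^\top\bb=b$. Collect the primal and dual variables in
\[
z=\col(\by,\bnu,\bmu,\bla)\in\cZ=\cY\times\R^N\times\R^N_+\times\R^{Nn}.
\]
Let $E$ be the coordinate embedding with $E^\top z=\bx$, and define
\begin{gather*}
T(z)=EF(\bx)+Mz+\col(0,0,\bb,0),\\
M=\begin{bmatrix}0&0&\bA&\bB\\0&0&-L&0\\-\bA^\top&L&L&0\\-\bB^\top&0&0&0\end{bmatrix}.
\end{gather*}
The next statement is standard and corresponds to \cite[Sec.~IV-A]{peng}. It is proved in Appendix~\ref{app:kkt} for completeness.

\begin{prop}\label{prop:kkt}
Under Assumption~\ref{asp}, $\mathrm{VI}(\cC,F)$ has a unique solution $\bx^\star$, which is an RGWE. Moreover, $\mathrm{VI}(\cZ,T)$ has a solution, and every solution $z^\star$ satisfies $E^\top z^\star=\bx^\star$.
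\end{prop}

Since $M+M^\top=\operatorname{diag}(0,0,2L,0)\succeq0$, inequality~\eqref{eq:strong} gives, for every solution $z^\star$ and every $z\in\cZ$,
\begin{align}
T(z)^\top(z-z^\star)&\ge(T(z)-T(z^\star))^\top(z-z^\star)\notag\\
&\ge\alpha\|\bx-\bx^\star\|^2.\label{eq:mono}
\end{align}

\subsection{Failure of the Original Algorithm}
The following is \cite[Alg.~1]{peng}. Player $i$ estimates $\sigma(\bx^k)$ by $\hat\sigma_i^k$. We omit the estimate of the average of the $\gamma_i$, which enters no other update.

\begin{alg}[Original]\label{alg:old}
Choose $z^0\in\cZ$, set $\bs^0=\bx^0$, and iterate
\begin{align*}
x_i^{k+1}&=\Pi_{\cX_i}\bigl[x_i^k-\delta(\nabla p_i(x_i^k)+q(\hat\sigma_i^k)-\lambda_i^k)\bigr],\\
\gamma_i^{k+1}&=\Pi_{\R^m_+}\bigl[\gamma_i^k-\delta(d_i\mu_i^k+D_i\lambda_i^k)\bigr],\\
\bnu^{k+1}&=\bnu^k+\delta L\bmu^k,\\
\bmu^{k+1}&=\Pi_{\R^N_+}\bigl[\bmu^k+\delta(\bA^\top\by^k-\bb-L\bmu^k-L\bnu^k)\bigr],\\
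\bla^{k+1}&=\bla^k+\delta\bB^\top\by^k,\\
\bs^{k+1}&=(W\otimes I_n)\bs^k+\bx^{k+1}-\bx^k.
\end{align*}
\end{alg}

The claim of \cite[Th.~2]{peng} is that, under Assumption~\ref{asp}, some constant $\delta>0$ makes $\by^k$ converge to an RGWE. It fails even if $\delta$ may depend on the initial point and only $\bx^k$ is required to converge.

\begin{theorem}\label{thm:counter}
Take any $N\ge2$, any $W$ as in Assumption~\ref{asp}, $n=m=1$, and
\begin{gather*}
\cX_i=[10,11],\quad p_i(x)=x^2/8,\quad q(s)=s/4,\\
D_i=1,\quad d_i=0,\quad b=1.
\end{gather*}
Then Assumption~\ref{asp} holds, and the only RGWE is $10\cdot\one$. If $x_i^0=10$ and $\gamma_i^0=\nu_i^0=\mu_i^0=\lambda_i^0=0$ for all $i$, there is no $\delta>0$ for which the sequence $\bx^k$ of Algorithm~\ref{alg:old} converges to it.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. The mechanism is that, while $x_i$ rests on the boundary of $\cX_i$, the pair $(\gamma_i,\lambda_i)$ follows the explicit Euler scheme for a rotation. It spirals outward until it pushes $x_i$ away.

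\begin{remark}\label{rmk:gap}
The argument in \cite[App.~B]{peng} breaks at the end of Step~5, where a remainder of order $\delta^2$ is taken to be dominated by the terms of order $\delta$. Those terms vanish whenever $\bx=\bx^\star$ and $L\bmu=0$, but the remainder need not. Separately, the Schur property used in Step~3 fails if $W$ has the eigenvalue $-1$, as for two nodes without self-loops.
\end{remark}

\begin{remark}
The coupling constraint in Theorem~\ref{thm:counter} is slack only for brevity. Take instead $\cX_i=[10,11]\times[0,2]$, $p_i(x)=\|x-\col(0,8)\|^2/8$, $q(s)=s/4$, $D_i=I_2$, $d_i=\col(0,1)$ and $b=N$. The constraint is then tight at every RGWE, and the first coordinates follow the same nonconvergent recursion.

Bounded uncertainty sets do not restore stability either. In the scalar game, take $D_i=\col(1,-1)$ and $d_i=\col(1,0)$, so that $P_i=[0,1]$, and let $\bb=20\cdot\one$. The state $x_i=\hat\sigma_i=10$, $\gamma_i=\col(11,1)$, $\nu_i=\mu_i=\lambda_i=0$ is a fixed point. Perturb $(\gamma_i,\lambda_i)$ equally for all $i$, and put $h=\gamma_{i,1}-\gamma_{i,2}-10$. While the perturbation is small, the other variables stay fixed and $(h,\lambda_i)\mapsto(h-2\delta\lambda_i,\lambda_i+\delta h)$. This multiplies $h^2+2\lambda_i^2$ by $1+2\delta^2$, so the fixed point is unstable for every $\delta>0$.
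\end{remark}

\subsection{Corrected Distributed Algorithm}
We make three changes. The multipliers are updated with extrapolated values, $\nabla p_i$ is evaluated at the new point, and the tracking uses the lazy weights~\eqref{eq:gap}.

\begin{alg}[Corrected]\label{alg:new}
Choose $z^0\in\cZ$, set $\bs^0=\bx^0$, and iterate
\begin{align*}
x_i^{k+1}&=\Pi_{\cX_i}\bigl[x_i^k-\delta(\nabla p_i(x_i^{k+1})+q(\hat\sigma_i^k)-\lambda_i^k)\bigr],\\
\gamma_i^{k+1}&=\Pi_{\R^m_+}\bigl[\gamma_i^k-\delta(d_i\mu_i^k+D_i\lambda_i^k)\bigr],\\
\bnu^{k+1}&=\bnu^k+\delta L\bmu^k,\\
\bmu^{k+1}&=\Pi_{\R^N_+}\bigl[\bmu^k+\delta(\bA^\top\bar{\by}^k-\bb-L\bmu^k-L\bar{\bnu}^k)\bigr],\\
\bla^{k+1}&=\bla^k+\delta\bB^\top\bar{\by}^k,\\
\bs^{k+1}&=(\widetilde W\otimes I_n)\bs^k+\bx^{k+1}-\bx^k,
\end{align*}
where $\bar{\by}^k=2\by^{k+1}-\by^k$ and $\bar{\bnu}^k=2\bnu^{k+1}-\bnu^k$.
\end{alg}

By~\eqref{eq:proj}, the first line says that $x_i^{k+1}$ is the unique minimizer over $u\in\cX_i$ of
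\[
p_i(u)+(q(\hat\sigma_i^k)-\lambda_i^k)^\top u+\tfrac1{2\delta}\|u-x_i^k\|^2,
\]
which is a local computation. As in Algorithm~\ref{alg:old}, player $i$ sends each of $\hat\sigma_i$, $\mu_i$ and $\nu_i$ to its neighbors once per iteration, but $\nu_i^{k+1}$ is now sent before $\mu_i^{k+1}$ is computed. Put
\[
\kappa=4+\max_i\bigl\|[A_i\ \ B_i]\bigr\|.
\]

\begin{theorem}\label{thm:main}
Let Assumption~\ref{asp} hold, let $\ell=0$, and let
\begin{equation}\label{eq:step}
0<\delta<\bar\delta:=\Bigl(\kappa+\frac{\ell^2+L_q^2/g^2}{\alpha}\Bigr)^{-1}.
\end{equation}
From every $z^0\in\cZ$, the sequence $z^k$ of Algorithm~\ref{alg:new} converges to a solution of $\mathrm{VI}(\cZ,T)$. In particular, $\by^k$ converges, $\bx^k$ tends to the RGWE $\bx^\star$, and $\hat\sigma_i^k\to\sigma(\bx^\star)$ for all $i$. The same holds with either or both of the following simplifications.
\begin{enumerate}
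\item If the $\nabla p_i$ are Lipschitz on $\cX_i$, use $\nabla p_i(x_i^k)$ in place of $\nabla p_i(x_i^{k+1})$, and let $\ell$ in~\eqref{eq:step} be a common Lipschitz constant.
\item If $-1$ is not an eigenvalue of $W$, use $\widetilde W=W$, both in the algorithm and in the definition of $g$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. With both simplifications, the two algorithms differ only in the use of $\bar{\by}^k,\bar{\bnu}^k$ for $\by^k,\bnu^k$.

Alternatively, one can keep the original updates and give up the constant step-size. Results of this type appear in~\cite{koshal} without coupling constraints and in~\cite{li} without local ones. Appendix~\ref{app:dim} adapts the usual argument.

\begin{theorem}\label{thm:dim}
Let Assumption~\ref{asp} hold, and suppose that $-1$ is not an eigenvalue of $W$. Run Algorithm~\ref{alg:old} with step-sizes $\delta_k>0$ such that $\sum_k\delta_k=\infty$ and $\sum_k\delta_k^2<\infty$. Then $\bx^k\to\bx^\star$ from every $z^0\in\cZ$.
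\end{theorem}

\subsection{RGWE vs.\ \texorpdfstring{$\varepsilon$}{epsilon}-RGNE}
A point of $\cC$ is an $\varepsilon$-robust generalized Nash equilibrium ($\varepsilon$-RGNE) if no unilateral deviation within $\cC$ lowers the deviating player's cost by more than $\varepsilon$, its effect on $\sigma$ included. Let $R_x=\max_i\max_{x_i\in\cX_i}\|x_i\|$.

\begin{prop}\label{prop:eps}
Under Assumption~\ref{asp}, every RGWE is an $\varepsilon$-RGNE with
\[
\varepsilon=\min\Bigl\{\frac{2R_x^2L_q}{N},\ \frac{R_x^2L_q^2}{2\alpha N^2}\Bigr\}.
\]
\end{prop}

This implies \cite[Th.~3]{peng}, whose $\varepsilon$ is the first entry plus a positive term of order $N^{-1/2}$. The first entry and its proof are due to Paccagnan et al.\ \cite[Prop.~2]{paccagnan}. The second comes from retaining strong convexity in their argument; see Appendix~\ref{app:eps}.

\section{Application to Robust EV Charging}\label{sec:ev}

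In the charging model of \cite[Sec.~V]{peng}, $p_i(x_i)=\frac{a_i}2\|x_i-\tilde x_i\|^2$. The proximal step is then a single projection,
\[
x_i^{k+1}=\Pi_{\cX_i}\Bigl[\frac{x_i^k+\delta(a_i\tilde x_i-q(\hat\sigma_i^k)+\lambda_i^k)}{1+\delta a_i}\Bigr].
\]
The data in \cite[Table~I]{peng} give $\alpha=5$, $L_q=0.1$, $\|A_i\|^2=12$ and $\|B_i\|^2=3$, so $\kappa\le4+\sqrt{15}$. The five-node ring with weights $1/2$ has $g=\frac12(1-\cos\frac{2\pi}5)>0.34$. Hence $\bar\delta>0.12$, and Theorem~\ref{thm:main} covers Algorithm~\ref{alg:new} with the value $\delta=0.05$ used in~\cite{peng}. Theorem~\ref{thm:counter} concerns a different game, and does not contradict the simulations reported there.

\section{Conclusion}\label{sec:concl}

The fixed-step convergence theorem of~\cite{peng} does not hold for the algorithm stated there. Under the same hypotheses, its conclusion holds for Algorithm~\ref{alg:new}, by one descent inequality and one tracking inequality. We have not characterized the games on which the original fixed-step iteration converges.

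\appendices

\section{Proof of Proposition~\ref{prop:kkt}}\label{app:kkt}

The set $\cC$ is nonempty, convex and compact. By F1 and~\eqref{eq:strong}, $\mathrm{VI}(\cC,F)$ has exactly one solution $\bx^\star$. Testing it against $(x_i',\bx^\star_{-i})\in\cC$ gives
\[
(\nabla p_i(x_i^\star)+q(\sigma(\bx^\star)))^\top(x_i'-x_i^\star)\ge0,
\]
so $\bx^\star$ is an RGWE by convexity of $p_i$.

Put $\tau(\by)=b-\one^\top\bA^\top\by=b-\sum_id_i^\top\gamma_i$. By F3, applied to each $P_i$, the set $\cC$ is the image under $\by\mapsto\bx$ of
\[
\Omega=\{\by\in\cY\mid\tau(\by)\ge0,\ \bB^\top\by=0\}.
\]
Let $\bar F(\by)$ be $F(\bx)$ padded with zeros in the $\gamma$-coordinates. Block by block, $z\in\cZ$ solves $\mathrm{VI}(\cZ,T)$ if and only if
\begin{subequations}\label{eq:kkt}
\begin{gather}
-\bar F(\by)-\bA\bmu-\bB\bla\in\cN_{\cY}(\by),\label{eq:kkta}\\
L\bmu=0,\qquad\bB^\top\by=0,\label{eq:kktb}\\
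v:=\bb-\bA^\top\by+L\bnu\ge0,\qquad\bmu^\top v=0.\label{eq:kktc}
\end{gather}
\end{subequations}

To construct a solution, lift $\bx^\star$ to $\by\in\Omega$, so that $-\bar F(\by)\in\cN_\Omega(\by)$. The set $\Omega$ is the intersection of $S_1=\prod_i(\cX_i\times\R^m)$ with a polyhedron, and a lift of an interior point of $\cC$ lies in the interior of $S_1$. By F2, there are $\bla$ and $\mu_0\ge0$ with $\mu_0\tau(\by)=0$ such that \eqref{eq:kkta} and~\eqref{eq:kktb} hold for $\bmu=\mu_0\one$. Since the range of $L$ is $\one^\perp$, we can choose $\bnu$ with $v=\tau(\by)\one/N$. This gives~\eqref{eq:kktc}.

Conversely, \eqref{eq:kkt} implies $\bmu=\mu_0\one$ with $\mu_0\ge0$, as well as $\tau(\by)=\one^\top v\ge0$ and $\mu_0\tau(\by)=0$. Hence $\by\in\Omega$, and for every $\by'\in\Omega$, \eqref{eq:kkta} gives
\[
F(\bx)^\top(\bx'-\bx)\ge\mu_0(\tau(\by')-\tau(\by))\ge0.
\]
Thus $\bx=\bx^\star$. \hfill$\blacksquare$

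\section{Proof of Theorem~\ref{thm:counter}}\label{app:counter}

Here $P_i=(-\infty,0]$, so $\cC=[10,11]^N$, and Assumption~\ref{asp} holds with $\alpha=\beta=L_q=1/4$. For each $\sigma\in[10,11]$, the cost $J_i(\cdot,\sigma)$ is strictly increasing on $\cX_i$. Hence $10\cdot\one$ is the only RGWE.

Fix $\delta>0$. As $d_i=0$, the variables $\bmu,\bnu$ do not affect the others. By induction, all players have the same $(x^k,\gamma^k,\lambda^k)$, and $\hat\sigma_i^k=x^k$. With $a^k=x^k-10\in[0,1]$ and $u^k=\gamma^k-10$, Algorithm~\ref{alg:old} reads
\begin{align*}
a^{k+1}&=\Pi_{[0,1]}\bigl[a^k-\delta(5+a^k/2-\lambda^k)\bigr],\\
u^{k+1}&=\max\{-10,\ u^k-\delta\lambda^k\},\\
\lambda^{k+1}&=\lambda^k+\delta(u^k-a^k).
\end{align*}
Put $\zeta^k=u^k+\iu\lambda^k$. At each step, either $u^{k+1}=-10$, in which case $|\zeta^{k+1}|\ge10$, or
\begin{equation}\label{eq:spiral}
\zeta^{k+1}=(1+\iu\delta)\zeta^k-\iu\delta a^k=a^k+(1+\iu\delta)(\zeta^k-a^k).
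\end{equation}

\textbf{Step 1.} We show by induction that $|\zeta^k|\ge2+a^k$. This holds for $\zeta^0=-10$, and only steps of the form~\eqref{eq:spiral} need checking. If $\lambda^k>4$, then
\[
|\zeta^{k+1}|\ge|\zeta^k-a^k|-a^k>3\ge2+a^{k+1}.
\]
If $\lambda^k\le4$, then $a^{k+1}\le\max\{0,a^k-\delta\}$, and
\begin{align*}
|\zeta^{k+1}|&\ge\sqrt{1+\delta^2}\,(2+a^k)-\delta a^k\\
&\ge2+\max\{0,1-\delta\}\,a^k\ge2+a^{k+1}.
\end{align*}

\textbf{Step 2.} Suppose, for a contradiction, that $a^k\to0$. For large $k$ we have $a^{k+1}<1$, and therefore
\[
\lambda^k\le5+a^k/2+(a^{k+1}-a^k)/\delta.
\]
The right side tends to $5$. Next, fix $\theta$ with $1<\theta<\sqrt{1+\delta^2}$. Step~1 gives $a^k/\zeta^k\to0$, so $|\zeta^{k+1}|\ge\min\{10,\theta|\zeta^k|\}$ for large $k$. After discarding finitely many indices, we thus have $\lambda^k\le6$ and $|\zeta^k|\ge10$ for all $k$. In particular,
\begin{equation}\label{eq:eight}
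\lambda^k\ge0\ \Longrightarrow\ |u^k|\ge8.
\end{equation}

\textbf{Step 3.} If $u^k>0\ge u^{k+1}$, then $\delta\lambda^k\ge u^k>0$. By~\eqref{eq:eight}, $u^k\ge8$, so $\delta\ge4/3$ and $\lambda^{k+1}\ge7\delta>6$, which is impossible. Hence either $u^k\le0$ for all $k$, or $u^k>0$ for all large $k$.

In the first case, $\lambda^k$ is nonincreasing, and by~\eqref{eq:eight} it drops by at least $8\delta$ whenever it is nonnegative. So eventually $\lambda^k\le-\eta$ for some $\eta>0$. From then on $u^{k+1}\ge u^k+\delta\eta$, which contradicts $u^k\le0$.

In the second case, \eqref{eq:spiral} holds for all large $k$, so $\zeta^{k+1}/\zeta^k\to1+\iu\delta$. The numbers $\arg\zeta^k\in(-\pi/2,\pi/2)$ then have increments tending to $\arctan\delta>0$, which contradicts their boundedness. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $\Delta z^k=z^{k+1}-z^k$, $\Delta\bx^k=\bx^{k+1}-\bx^k$ and $Q=\frac1N\one\one^\top\otimes I_n$. Let $\xi_i^k\in\{x_i^{k+1},x_i^k\}$ be the point at which $\nabla p_i$ is evaluated. The error
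\[
r^k=\col\bigl(\nabla p_i(\xi_i^k)+q(\hat\sigma_i^k)\bigr)-F(\bx^{k+1})
\]
has norm at most $\ell\|\Delta\bx^k\|+L_q\|\bs^k-Q\bx^{k+1}\|$, so
\begin{equation}\label{eq:r}
\tfrac12\|r^k\|^2\le\ell^2\|\Delta\bx^k\|^2+L_q^2\|\bs^k-Q\bx^{k+1}\|^2.
\end{equation}

\textbf{Step 1 (descent).} Substitute $\bar{\by}^k=\by^{k+1}+(\by^{k+1}-\by^k)$, and likewise for $\bar{\bnu}^k$. The first five lines of Algorithm~\ref{alg:new} become
\begin{gather*}
z^{k+1}=\Pi_{\cZ}\bigl[z^k-\delta\bigl(T(z^{k+1})+Er^k+K\Delta z^k\bigr)\bigr],\\
K=\begin{bmatrix}0&0&-\bA&-\bB\\0&0&L&0\\-\bA^\top&L&-L&0\\-\bB^\top&0&0&0\end{bmatrix}.
\end{gather*}
The extrapolation is what makes $K$ symmetric. Moreover, $\|K\|\le\|[\bA\ \bB]\|+2\|L\|\le\kappa$, so $H=I+\delta K\succeq(1-\delta\kappa)I\succ0$. By~\eqref{eq:proj}, for all $z\in\cZ$,
\begin{equation}\label{eq:vi}
\bigl(H\Delta z^k+\delta T(z^{k+1})+\delta Er^k\bigr)^\top(z-z^{k+1})\ge0.
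\end{equation}
Take for $z$ any solution $z^\star$ of $\mathrm{VI}(\cZ,T)$, and put $t=\|\bx^{k+1}-\bx^\star\|$. By~\eqref{eq:mono},
\[
(z^{k+1}-z^\star)^\top H\Delta z^k\le\delta(\|r^k\|t-\alpha t^2)\le\frac{\delta}{4\alpha}\|r^k\|^2.
\]
Since $H$ is symmetric, this gives
\begin{multline}\label{eq:descent}
\|z^{k+1}-z^\star\|_H^2\le\|z^k-z^\star\|_H^2\\-\|\Delta z^k\|_H^2+\frac{\delta}{2\alpha}\|r^k\|^2.
\end{multline}

\textbf{Step 2 (tracking).} The tracking update preserves $Q\bs^k=Q\bx^k$. Hence $e^k=\bs^k-Q\bx^k$ satisfies $Qe^k=0$ and
\[
e^{k+1}=(\widetilde W\otimes I_n-Q)e^k+(I-Q)\Delta\bx^k.
\]
By~\eqref{eq:gap} and convexity of the square,
\begin{equation}\label{eq:e}
\|e^{k+1}\|^2\le(1-g)\|e^k\|^2+\tfrac1g\|(I-Q)\Delta\bx^k\|^2.
\end{equation}
As $Q$ is an orthogonal projection and $g\le1$, it follows that
\begin{align}
\|\bs^k-Q\bx^{k+1}\|^2&=\|e^k\|^2+\|Q\Delta\bx^k\|^2\notag\\
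&\le\frac{\|e^k\|^2-\|e^{k+1}\|^2}{g}+\frac{\|\Delta\bx^k\|^2}{g^2}.\label{eq:track}
\end{align}

\textbf{Step 3 (sum).} Put
\[
V^k=\|z^k-z^\star\|_H^2+\frac{\delta L_q^2}{\alpha g}\|e^k\|^2.
\]
Inserting \eqref{eq:r} and~\eqref{eq:track} into~\eqref{eq:descent} yields
\begin{equation}\label{eq:V}
V^{k+1}\le V^k-(1-\delta/\bar\delta)\|\Delta z^k\|^2.
\end{equation}
Thus $z^k$ is bounded and $\Delta z^k\to0$. Then $e^k\to0$ by~\eqref{eq:e}, and $r^k\to0$ by \eqref{eq:r} and~\eqref{eq:track}. Let $z^\infty\in\cZ$ be a cluster point of $z^k$. Since $T$ is continuous, passing to the limit in~\eqref{eq:vi} along a subsequence shows that $z^\infty$ solves $\mathrm{VI}(\cZ,T)$.

As in the standard Fej\'er argument, we may now take $z^\star=z^\infty$. Then $V^k$ is nonincreasing by~\eqref{eq:V} and tends to $0$ along a subsequence, so $z^k\to z^\infty$. By Proposition~\ref{prop:kkt}, $\bx^k\to\bx^\star$, and $\bs^k=e^k+Q\bx^k\to Q\bx^\star$. \hfill$\blacksquare$

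\section{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

Inequality~\eqref{eq:e} uses only the tracking update, so it holds here with $\widetilde W=W$. Algorithm~\ref{alg:old} has the form $z^{k+1}=\Pi_{\cZ}[z^k-\delta_kh^k]$, where $h^k=T(z^k)+E\tilde r^k$ and $\|\tilde r^k\|\le L_q\|e^k\|$. Fix a solution $z^\star$ of $\mathrm{VI}(\cZ,T)$, and put
\[
t_k=\|\bx^k-\bx^\star\|,\qquad U^k=1+\|z^k-z^\star\|^2+\|e^k\|^2.
\]
Below, $C_1,C_2,C_3$ do not depend on $k$. Since $F$ is bounded on $\cX$, we have $\|h^k\|^2\le C_1U^k$. Nonexpansiveness of $\Pi_{\cZ}$ gives $\|\Delta\bx^k\|\le\delta_k\|h^k\|$ and, with~\eqref{eq:mono},
\begin{multline*}
\|z^{k+1}-z^\star\|^2\le\|z^k-z^\star\|^2-2\alpha\delta_kt_k^2\\+2\delta_kL_q\|e^k\|t_k+\delta_k^2\|h^k\|^2.
\end{multline*}
Bound the cross term by $g\|e^k\|^2+\delta_k^2L_q^2t_k^2/g$ and add~\eqref{eq:e}. The result is
\[
U^{k+1}\le(1+C_2\delta_k^2)U^k-2\alpha\delta_kt_k^2.
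\]
Since $\sum_k\delta_k^2<\infty$, the sequence $U^k$ is bounded and $\sum_k\delta_kt_k^2<\infty$. In particular $|t_{k+1}-t_k|\le C_3\delta_k$, so
\[
|t_{k+1}^3-t_k^3|\le6C_3\delta_k(t_k^2+C_3^2\delta_k^2).
\]
The right side is summable, so $t_k$ converges. Its limit is $0$ because $\sum_k\delta_k=\infty$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:eps}}\label{app:eps}

Let $\bx$ be an RGWE, let $(x_i',\bx_{-i})\in\cC$, and put $t=\|x_i'-x_i\|\le2R_x$. The point $x_i$ minimizes the $\alpha$-strongly convex function $J_i(\cdot,\sigma(\bx))$ over a convex set containing $x_i'$. At the fixed aggregate, the deviation therefore raises the cost by at least $\alpha t^2/2$. It moves the aggregate by $t/N$, which changes the cost of $x_i'$ by at most $R_xL_qt/N$. The gain is thus at most $R_xL_qt/N-\alpha t^2/2$. Using $t\le2R_x$ gives the first bound, and maximizing over $t$ gives the second. \hfill$\blacksquare$

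\end{document}
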